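# Optimal testing for dependence on every tree

Claude

*Autonomous unpublished manuscript*

**A response is measured on the leaves of a given tree, and one asks whether its mean differs between the clusters of some pruning. How strong must such an association be before it can be detected, if it is not known where to prune? Here, we answer this question for Gaussian responses and every tree. A recursion from the leaves to the root determines the minimax detection limit at every significance level, up to universal constant factors in the signal strength and the number of clusters. The same recursion yields a test that attains the limit with a polynomial amount of computation. The limit depends strongly on the shape of the tree. In a classical family of random trees it has a phase transition exactly at the uniform random tree, where the signal energy needed for $k$ clusters is of order $k/(\log k)^{3/2}$.**

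minimax testing | tree structures | pruning | structured sparsity | random trees

Dendrograms and phylogenies describe the same samples at many resolutions. To test a response against such a tree, it is customary to prune the tree to a few clusters and compare their means. The right pruning is rarely known, and there can be exponentially many candidates. Behr et al. (1) avoided this choice by placing the leaves on a line and applying multiscale change-point inference. Their method, treeSeg, controls false positives over all levels of the tree. They show that the shape of the tree can improve localization, but their power guarantee is inherited from the line. Other association tests (2, 3) are assessed mainly by simulation. A basic question remains: on a given tree, how weak an association can be detected, and by which test?

Detection limits are known for special structures, including subspaces, sparse vectors, sparse additive models, and paths in a perfect binary tree (4–8). For general families of supports there are upper and lower bounds (9), and support recovery and estimation on trees have been studied in refs. 10 and 11. The closest general result is recent. Following Abdalla et al. (12), Zheng and Wang (13) proved that the second moment bound, optimized over all priors, gives the Gaussian detection radius of any set up to constants. That result is information-theoretic. For a tree it leaves an optimization over mixtures of exponentially many subspaces, and so it provides neither an efficient evaluation of the limit nor an efficient test.

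Here, we obtain both for every tree. We show that one convex function per node carries all of the relevant information. The main difficulty is that a constant factor lost at each node would compound with the depth of the tree. We construct tests for which the losses do not compound.

> **Significance**
>
> Searching a tree for clusters that differ in a response has a statistical price. We determine this price for each individual tree and give a test that pays no more, up to universal constants. This provides a benchmark for any test of association with a tree, and it identifies the tree shapes for which the search is cheap or expensive.

## Results

We observe independent responses $Y_i\sim N(\mu_i,1)$ on the $n$ leaves of a rooted binary tree $T$. A pruning starts with all leaves in one cluster and repeatedly splits a cluster into its two child clades, so $k$ splits give $k+1$ clusters. Under the null hypothesis, $\mu$ is constant. Under the alternative, $\mu$ is constant on the clusters of an unknown pruning with at most $k$ splits. The detection limit $r^*(k,\alpha)$ is the smallest energy $\sum_i(\mu_i-\bar\mu)^2$ at which a level $\alpha$ test can guarantee power $0.9$.

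For fixed $\alpha$, there are three benchmarks.

- If the pruning is known, energy of order $\sqrt k$ is needed.
- A Bonferroni correction over the at most $4^k$ prunings succeeds at order $k$.
- A single $\chi^2$ test on all $d$ splits in the top $k$ levels succeeds at order $\sqrt d$.

In general, $r^*$ has none of these orders.

**The Detection Limit of a Tree.** We define a number $R(k,\alpha)$ by a recursion on $T$ (Eqs. **3**–**6** in *Methods*) and prove that, for a universal constant $C$,

$$\frac1C\,r^*(k,\alpha)\ \le\ R(k,\alpha)\ \le\ 8\,r^*(2k,\alpha).\qquad[1]$$

This holds for every tree, every $k$, and every $\alpha\le 1/2$. No minimal cluster size, minimal difference between cluster means, or ordering of the leaves is involved. The same theorem covers multifurcating trees, multivariate responses with independent components, and splits with unequal weights.

**Application to Random Trees.** The critical Tokunaga trees (14) have a parameter $c>1$ and interpolate between balanced trees ($c\to1$) and caterpillars ($c\to\infty$). The case $c=2$ describes the top levels of a large uniformly chosen binary tree, a standard null model in phylogenetics. For the infinite versions of these trees we prove that, in probability, $r^*(k,\alpha)$ has the order

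$$\rho_c(k)=\begin{cases}k,&1<c<2,\\ k/(\log k)^{3/2},&c=2,\\ k^{\frac12+\frac{\log 2}{2\log c}},&c>2.\end{cases}\qquad[2]$$

Thus Bonferroni is rate optimal for $c<2$, and the single $\chi^2$ test is rate optimal for $c>2$. On the uniform tree both benchmarks have order $k$, and the optimal test improves on them by the factor $(\log k)^{3/2}$.

## Discussion

We measure the complexity of a signal by its number of splits, as in the practice of pruning. A signal with active nodes in the sense of ref. 1 needs at most as many splits as those nodes have strict ancestors, so the power guarantee applies to such signals as well.

The results have three limitations. First, the responses are Gaussian with known variance, so the Bernoulli model emphasized in ref. 1 is not covered. Second, the constants in the upper bound are large, and we make no claim about performance at moderate sample sizes. Third, Eq. **1** compares $k$ splits with $2k$ splits, although $2$ can be replaced by $1+\epsilon$. It gives $r^*\asymp R$ whenever doubling $k$ changes $r^*$ by a bounded factor. This can fail at individual values of $k$. For example, a caterpillar of depth $k$ that ends in a large perfect tree has $r^*(k,\alpha)\asymp\sqrt k$ and $r^*(2k,\alpha)\asymp k$.

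## Methods

**Model Assumptions.** We use the unbalanced Haar basis of the tree (e.g., ref. 15). If the children of an inner node $v$ have $n_1,n_2$ leaves with average responses $\bar Y_1,\bar Y_2$, put

$$X_v=\sqrt{\frac{n_1n_2}{n_1+n_2}}\,(\bar Y_1-\bar Y_2).$$

The $X_v$ are independent $N(\theta_v,1)$ variables, and $\|\theta\|^2=\sum_i(\mu_i-\bar\mu)^2$. They are independent of the grand mean, which is irrelevant to the testing problem. The smallest number of splits that describes $\mu$ is the number of inner nodes $v$ such that $\theta$ is nonzero at or below $v$. This is a special case of the following model.

**Model 1.** A *hierarchy* is a finite set of coordinates with a cost function, built by steps of three kinds.

- A single *coordinate* has cost $0$.
- The *join* of two hierarchies on disjoint coordinates has $\operatorname{cost}(\theta_1,\theta_2)=\operatorname{cost}(\theta_1)+\operatorname{cost}(\theta_2)$.
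- A *toll* $w\ge0$ replaces $\operatorname{cost}(\theta)$ by $\operatorname{cost}(\theta)+w\mathbb 1\{\theta\ne0\}$.

One observes $X\sim N(\theta,I)$ and tests $\theta=0$. For $k>0$ and $\alpha\in(0,1/2]$, let $r^*(k,\alpha)$ be the infimum of all $r$ such that some level $\alpha$ test, possibly randomized, has power at least $0.9$ whenever $\operatorname{cost}(\theta)\le k$ and $\|\theta\|^2\ge r$.

For a binary tree, at each inner node $v$ we join the hierarchies of its inner children, join the result with the coordinate $v$, and impose the toll $1$. The other variants mentioned in *Results* place several coordinates at a node or use other tolls.

The *depth* of a coordinate is the cost of its unit vector. Coordinates of depth greater than $k$ vanish under both hypotheses. In defining $R(k,\alpha)$ we delete them and assume that at least one coordinate remains. We write $d$ for the number of remaining coordinates and $N$ for the number of remaining steps.

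**Profile Recursion.** As in cost-complexity pruning (16), fix a price $\lambda\ge0$ per unit of cost. Each hierarchy receives a *profile* $j:[0,\infty)\to[0,\infty)$. Informally, an average net energy $\|\theta\|^2-\lambda\operatorname{cost}(\theta)$ of $x$ can be hidden at $\chi^2$ divergence $j(x)^2$ from the null. A coordinate has

$$j(x)=\sqrt{\cosh x-1}.\qquad[3]$$

The join of hierarchies with profiles $j_1,j_2$ has

$$j(x)=\inf\sqrt{(\mathbf Ej_1(U))^2+(\mathbf Ej_2(V))^2+(\mathbf E[j_1(U)j_2(V)])^2},\qquad[4]$$

where the infimum is over finitely valued, possibly dependent, random variables $U,V\ge0$ with $\mathbf E(U+V)\ge x$. A toll $w$ changes a profile $j_1$ to

$$j(x)=\inf_{0<p\le1}p\,j_1(x/p+\lambda w).\qquad[5]$$

With $j$ the profile of the whole hierarchy, let $F_\lambda(b)=\sup\{x:j(x)\le b\}$ and

$$R(k,\alpha)=\inf_{\lambda\ge0}\big\{\lambda k+F_\lambda(\alpha^{-1/2})\big\}.\qquad[6]$$

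This recursion is in the spirit of the capacity recursions for percolation and the Ising model on trees (17, 18). We prove the following.

1) No test can substantially improve on $R$ (Theorem 1).
2) An efficiently computable test attains $R$ (Theorem 2), and the number of clusters need not be specified (Corollary).
3) Eq. **2** holds (Theorem 3).

Complete proofs are in *SI Appendix* below.

**Theorem 1.** *For every hierarchy, $k>0$, $\alpha\in(0,1/2]$, and $\epsilon\in(0,1]$,*

$$r^*((1+\epsilon)k,\alpha)\ge\frac\epsilon8\,R(k,\alpha).$$

This follows from the classical second moment method (4). The main result is the converse, which shows that the simple priors behind Eqs. **3**–**5** are essentially least favorable.

**Theorem 2.** *There is a universal constant $C$ such that, for every hierarchy, $k>0$, and $\alpha\in(0,1/2]$,*

$$r^*(k,\alpha)\le C\,R(k,\alpha).$$

*A test attaining this bound, and the value of $R(k,\alpha)$ up to a universal factor, can be computed using polynomially many elementary real operations and convex programs of polynomial size. The polynomials are in $N$ and $\log(1/\alpha)$.*

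For a binary tree, $N\le4n$. Running the test for each $k=2^i$, $0\le i\le\lceil\log_2n\rceil$, at level $\alpha/((i+1)(i+2))$ and applying Theorem 1 gives the following.

**Corollary.** *On every binary tree, a single level $\alpha$ test of polynomial complexity has power at least $0.9$, for every $k\ge1$, against all signals with at most $k$ splits and energy at least*

$$8C\,r^*\big(4k,\ \alpha/(3+\log_2k)^2\big).$$

On a caterpillar this has order $\sqrt{k\log\log k}$, which is the familiar price of adaptation (19).

**Random Trees.** Fix $c>1$ and let $\mathbf P(J=l)=(c-1)c^{-l}$ for $l\ge1$. The tree $T_1$ is a single leaf. For $2\le i\le\infty$, the tree $T_i$ of *order* $i$ is grown along a path of inner nodes, called its *stem*. Each stem node draws an independent copy of $J$.

- If $J<i$, one child is the next stem node and the other is the root of an independent copy of $T_J$.
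- If $J\ge i$, the stem ends, and both children are roots of independent copies of $T_{i-1}$.

For $c=2$, the mixture $T_J$ is the critical binary Galton–Watson tree (20). Hence $T_\infty$ is Kesten's tree, the local limit at the root of uniform binary trees as $n\to\infty$ (21). Note that $r^*(k,\alpha)$ depends only on the top $k$ levels of inner nodes.

**Theorem 3.** *For $c>1$, $\alpha\in(0,1/2]$, and $\epsilon>0$, there is $C=C(c,\alpha,\epsilon)$ such that, for each $k\ge2$, with probability at least $1-\epsilon$ the tree $T_\infty$ satisfies*

$$\rho_c(k)/C\le r^*(k,\alpha)\le C\rho_c(k).$$

## SI Appendix

### 1. Proof of Theorem 1

A *prior* is a finitely supported law of $u=(\theta_a^2)_a$, where the signs of $\theta$ are independent and fair. Given $u$, the likelihood ratio against the null is

$$\Lambda_u=\prod_ae^{-u_a/2}\cosh(\sqrt{u_a}X_a)=\prod_a\sum_{m\ge0}u_a^m\frac{\mathrm{He}_{2m}(X_a)}{(2m)!},$$

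where $\mathrm{He}_m$ is the monic Hermite polynomial. Let $\chi$ be the null $L^2$ norm of the prior average of $\Lambda_u-1$. By orthogonality,

$$\chi^2=\sum_{B\ne0}\frac{(\mathbf Eu^B)^2}{\prod_a(2B_a)!},\qquad[\mathrm S1]$$

where $B$ runs over multi-indices.

**Lemma 1.** *Every profile is convex and nondecreasing, with $j(0)=0$. For $b>j(x)$ there is a prior with $\chi\le b$ and $\mathbf E[\|\theta\|^2-\lambda\operatorname{cost}(\theta)]\ge x$. Moreover,*

$$\cosh(x/d)-1\le j(x)^2\le\cosh(x+\lambda k)-1.\qquad[\mathrm S2]$$

*Proof.* Eq. **3** is $\sqrt2\sinh(x/2)$. Eq. **4** minimizes a convex function of the law of $(U,V)$ under a linear constraint, and Eq. **5** minimizes a jointly convex function of $(p,x)$ over $p$. Both operations therefore preserve convexity. They also preserve monotonicity and $j(0)=0$.

We construct the priors by induction. For a coordinate, take $u=x$. For a toll, use the prior for $x/p+\lambda w$ with probability $p$, and use $0$ otherwise. For a join, draw $(U,V)$ and then use the priors for $U$ and $V$ independently on the two parts. In

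$$\Lambda_1\Lambda_2-1=(\Lambda_1-1)+(\Lambda_2-1)+(\Lambda_1-1)(\Lambda_2-1),$$

the three terms lie in orthogonal subspaces. The triangle inequality in each subspace gives Eq. **4**.

Each of these priors has a coordinate with $\mathbf Eu_a\ge x/d$. So Eq. **S1** and Jensen's inequality give the left side of Eq. **S2**. For the right side, put everything on one coordinate and take $p=1$ at each toll. ∎

The next lemma turns constraints on average into constraints that hold surely.

**Lemma 2.** *Suppose that a prior on coordinates of depth at most $k$ has $\mathbf E\operatorname{cost}(\theta)\le k$, $\chi\le2\alpha^{-1/2}$, and $\mathbf E\|\theta\|^2=E>0$. Then $r^*((1+\epsilon)k,\alpha)\ge\epsilon E/8$ for $\epsilon\in(0,1]$.*

*Proof.* Order the coordinates so that each toll covers an interval. Let $a_1<a_2<\cdots$ be the support of $u$. Let $\delta_i$ be the sum of the tolls that cover $a_i$ and no earlier support point, so that $\sum_i\delta_i=\operatorname{cost}(\theta)$. Group the $a_i$ into blocks according to $\lfloor(\delta_1+\dots+\delta_i)/(\epsilon k)\rfloor$. A block costs at most the depth of its first point plus $\epsilon k$. The expected number of blocks is at most $1+1/\epsilon\le2/\epsilon$.

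Put $r=\epsilon E/8$ and discard the blocks of energy below $r$. Replace every other block $u'$, of energy $e$, by an atom at $(r/e)u'$ of weight $e/r$. Averaging over the prior gives a measure of mass at least $E/r-2/\epsilon\ge6$. For $B\ne0$,

$$\sum_{\text{blocks}}(e/r)\big((r/e)u'\big)^B\le\sum_{\text{blocks}}(u')^B\le u^B.$$

By Eq. **S1**, the normalized measure is a prior with $\chi\le\alpha^{-1/2}/3$. It is supported on vectors of energy $r$ and cost at most $(1+\epsilon)k$. By Cauchy–Schwarz, a level $\alpha$ test has average power at most $\alpha+\chi\sqrt\alpha\le5/6$ against it. ∎

Let $E^*$ be the supremum of $E$ over the priors in Lemma 2. It is finite by Eq. **S1**. The condition $\chi\le2\alpha^{-1/2}$ defines a convex set of priors, and the point mass at $0$ satisfies the cost constraint strictly. Lagrange duality therefore gives $\lambda\ge0$ such that

$$\mathbf E[\|\theta\|^2-\lambda\operatorname{cost}(\theta)]\le E^*-\lambda k$$

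throughout this convex set. By Lemma 1, $F_\lambda(\alpha^{-1/2})\le E^*-\lambda k$. Hence $R\le E^*$, and Lemma 2 proves Theorem 1. ∎

### 2. Proof of Theorem 2

**A. The induction claim.** Put $C_0=5000$. We will choose a large absolute constant $K$ and then a large absolute constant $L$. In sections 2.A–2.D, $\lesssim$ hides absolute constants that do not depend on $K$ or $L$.

Define the *surplus* $\Delta(\theta)$ recursively. It equals $\theta^2/L$ at a coordinate, it adds over a join, and a toll $w$ replaces it by $(\Delta-C_0\lambda w)_+$. Then

$$\Delta(\theta)\ge\|\theta\|^2/L-C_0\lambda\operatorname{cost}(\theta).\qquad[\mathrm S3]$$

A *target* is a function $\varphi\ge0$ on $[0,\infty)$ with $\varphi(0)=0$. Let $\sigma(\varphi)$ be the least null standard deviation of a statistic $G$ with

$$\mathbf E_0G=0,\qquad \mathbf E_\theta G\ge\varphi(\Delta(\theta))\quad\text{for all }\theta.$$

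The functional $\sigma$ is monotone, positively homogeneous, and countably subadditive. Subscripts $1,2$ refer to the parts from which a hierarchy is built.

At a join, suppose that $\varphi(x+y)\le\varphi_1(x)+\varphi_2(y)+\sum_if_i(x)g_i(y)$, where all terms are targets. Adding and multiplying the corresponding statistics, and using independence of the two parts, gives

$$\sigma(\varphi)^2\le\sigma_1(\varphi_1)^2+\sigma_2(\varphi_2)^2+\Big(\sum_i\sigma_1(f_i)\sigma_2(g_i)\Big)^2.\qquad[\mathrm S4]$$

To allow for discretization, we work with *subsolutions*. A subsolution assigns to each step a finite, convex, nondecreasing, unbounded function $j$ with $j(0)=0$, such that Eqs. **3**–**5** hold with "$\le$". Define

$$H(s)=\sup_{x\ge0}\{2sx-j(x)^2\},\qquad W(h)=h+h^2,\qquad\Phi(b)=Kb^3(1+\log b)^2\quad(b\ge1).$$

The function $H$ is convex with $H(0)=0$, and it is positive for $s>0$. Also, $\Phi(tb)\ge t^3\Phi(b)$ for $t\ge1$. We use quadratic targets where $j$ is small and ramps where $j$ is large:

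$$q_s(x)=sx+s^2x^2,\qquad\psi_{\ell,a}(x)=\min\{1,(2\ell(x)/a-1)_+\}.$$

**Proposition 1.** *For every subsolution, the following hold at every step.*

*(i) If $s>0$ and $H(s)\le1/8$, then $\sigma(q_s)^2\le W(H(s))/K^2$.*

*(ii) If $\ell\le j$ is an increasing affine function and $a\ge4$, then $\sigma(\psi_{\ell,a})\le1/\Phi(a)$.*

We prove both statements together by induction over the steps. First we record two consequences, which are available for the parts during the induction. Define $\nu$ by $j(\nu)=1$. Then

$$\sigma(x/\nu)\le6/K,\qquad\sigma(\mathbb 1\{j>b\})\lesssim1/\Phi(b)\quad(b\ge1).\qquad[\mathrm S5]$$

Indeed, $j(x)\ge x/\nu$ for $x\ge\nu$, so $H(1/(16\nu))\le1/8$, and (i) gives the first bound. For $b\ge4$, apply (ii) with $a=b$ and a supporting line at the point where $j=b$. This gives the second bound with constant $1$. For $b<4$, use $\mathbb 1\{j>b\}\le x/\nu$.

**B. Coordinates.** For $s\le1$ we have $H(s)\ge2s^2-(\cosh s-1)\ge s^2$. So $H(s)\le1/8$ forces $s^2\le H(s)\le1$. The statistic $s\,\mathrm{He}_2(X)/L+s^2\,\mathrm{He}_4(X)/L^2$ has mean $q_s(\Delta)$ and null variance at most $26H(s)/L^2$. This proves (i) if $L\ge6K$.

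For (ii), let $\ell(x_1)=a/2$. Then $\cosh x_1-1\ge a^2/4$, so $e^{x_1}\ge a$. Put $\vartheta^2=Lx_1$ and

$$G=\frac{e^{-\vartheta^2/2}\cosh(\vartheta X)-1}{\cosh(\vartheta^2)-1}.$$

Its mean is $(\cosh(\vartheta\theta)-1)/(\cosh(\vartheta^2)-1)$, which is at least $\mathbb 1\{\Delta\ge x_1\}\ge\psi_{\ell,a}(\Delta)$. Its null variance is $1/(\cosh(\vartheta^2)-1)\le1/(a^L/2-1)$. For large $L$, this is at most $\Phi(a)^{-2}$ for all $a\ge4$.

**C. Joins.** Taking constant $U,V$ in Eq. **4** gives

$$j(x+y)^2\le j_1(x)^2+j_2(y)^2+j_1(x)^2j_2(y)^2.\qquad[\mathrm S6]$$

*Proof of (i).* Put $h_i=H_i(s)\le H(s)\le1/8$, and let $x_i$ attain $h_i$. For $0\le t\le1$ we have $j_i(tx_i)\le tj_i(x_i)$, so $2stx_i-t^2j_i(x_i)^2\le h_i$, with equality at $t=1$. Differentiating there gives $j_i(x_i)^2\le h_i$. Eq. **S6** now yields $H(s)\ge h_1+h_2-h_1h_2$. Since $W'\le3/2$ on $[0,1/4]$,

$$W(H(s))\ge W(h_1+h_2)-\tfrac32h_1h_2=W(h_1)+W(h_2)+\tfrac12h_1h_2.$$

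On the other hand, $q_s(x+y)\le q_s(x)+q_s(y)+2q_s(x)q_s(y)$. By Eq. **S4**,

$$K^2\sigma(q_s)^2\le W(h_1)+W(h_2)+4W(h_1)W(h_2)/K^2.$$

Since $W(h_i)\le9h_i/8$, this proves (i) for $K\ge4$.

*Proof of (ii).* Write $\psi=\psi_{\ell,a}$. We show that the first two terms of Eq. **S4** leave some slack, and then that the third term fits within it.

For every finitely supported law of $(U,V)$, the Euclidean norm in Eq. **4** is at least $\mathbf E\ell(U+V)$. Write that norm as a maximum over the nonnegative part of the unit ball. The minimax theorem then gives a nonnegative unit vector $(e_1,e_2,e_3)$ such that

$$\ell(x+y)\le e_1j_1(x)+e_2j_2(y)+e_3j_1(x)j_2(y)\qquad(x,y\ge0).\qquad[\mathrm S7]$$

Necessarily $e_1,e_2>0$. By symmetry, assume $e_1\ge e_2$. With $\ell'$ the slope of $\ell$, put

$$\rho^2=e_2^2+e_3^2,\qquad\tau_i=\ell'\nu_i/a,\qquad\tau=\min(\tau_2,1).$$

*The slack.* Setting $y=0$ or $x=0$ in Eq. **S7** gives $\ell/e_i\le j_i$. Since $\psi=\psi_{\ell/e_i,\,a/e_i}$, induction gives $\sigma_i(\psi)\le e_i^3/\Phi(a)$.

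There is a second bound for the first part. Let $I=\{x:a/2\le\ell(x)\le a\}$. For $x\in I$, apply Eq. **S6** with $y=\tau\nu_2/2$. Since $j_2(y)\le\tau/2$ and $j_1(x)\ge\ell(x)\ge1$,

$$(1+\tau^2/2)\,\ell(x)\le\ell(x+y)\le(1+\tau^2/4)\,j_1(x).$$

Thus $j_1\ge g\ell$ on $I$, where $g=1+\tau^2/5$. By convex separation, there is an affine $\tilde\ell\le j_1$ with $\tilde\ell\ge g\ell$ on $I$. It is increasing because $\tilde\ell(0)\le0$. Hence $\psi\le\psi_{\tilde\ell,ga}$, and $\sigma_1(\psi)\le g^{-3}/\Phi(a)$.

We have $g^{-2}\le1-\tau^2/4$ and $e_2^2\le\min(1/2,\rho^2)$. The bounds above therefore give

$$\Phi(a)^2\big(\sigma_1(\psi)^2+\sigma_2(\psi)^2\big)\le\frac{e_1^2+g^{-2}}2+e_2^6\le1-\frac{\rho^2}4-\frac{\tau^2}8.\qquad[\mathrm S8]$$

*The cross term.* Let $D=\psi(x+y)-\psi(x)-\psi(y)$. Then

$$D\le\min\{1,\ 2\tau_1x/\nu_1,\ 2\tau_2y/\nu_2\},$$

and $D\le0$ unless $\ell(x+y)>a/2$. We cover the set where $\ell(x+y)>a/2$ by four regions. On each region we dominate $D$ by products $f(x)g(y)$ and bound their *contribution* $\sum\sigma_1(f)\sigma_2(g)$ using Eq. **S5**.

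*Region 1: $y\le\nu_2/2$.* Here $\ell(x+\nu_2)>a(1+\tau_2)/2\ge2$. Eq. **S6** gives $\ell(x+\nu_2)^2\le2j_1(x)^2+1$, so $j_1(x)>a(1+\tau_2)/4$. Therefore

$$D\le\mathbb 1\{j_1(x)>a(1+\tau_2)/4\}\cdot2\tau_2y/\nu_2.$$

The contribution is $\lesssim\tau_2/(K(1+\tau_2)^3\Phi(a))\le\tau/(K\Phi(a))$.

*Region 2: $x\le\nu_1/2$.* Symmetrically, $j_2(y)>a(1+\tau_1)/4$. Also $j_1(x)\le1/2$, so Eq. **S7** gives $a/2<1/2+\sqrt{5/4}\,\rho j_2(y)$ and hence $j_2(y)>a/(4\rho)$. With $t=\max(1+\tau_1,1/\rho)$,

$$D\le(2\tau_1x/\nu_1)\,\mathbb 1\{j_2(y)>at/4\}.$$

The contribution is $\lesssim\tau_1/(Kt^3\Phi(a))\le\rho/(K\Phi(a))$.

*Region 3: $y>\nu_2/2$ and $j_1(x)>a/4$.* Here $D\le\mathbb 1\{j_1(x)>a/4\}\cdot2\tau y/\nu_2$. The contribution is $\lesssim\tau/(K\Phi(a))$.

*Region 4: $x>\nu_1/2$, $y>\nu_2/2$, and $j_1(x)\le a/4$.* Now Eq. **S7** gives

$$\rho\sqrt{1+j_1(x)^2}\,j_2(y)>a/4.$$

Let $i,l\ge0$ be the least integers with $j_1(x)\le2^{i+1}$ and $j_2(y)\le2^{l+1}$. Then $2^{i+l}>a/(23\rho)$. Put $f_0(x)=2x/\nu_1$ and $f_i=\mathbb 1\{j_1>2^i\}$ for $i\ge1$, and define $g_l$ likewise for the second part. On this region,

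$$D\le1\le\sum_{2^{i+l}>a/(23\rho)}f_i(x)g_l(y).$$

Since $\sum_{i+l=m}(1+i)^{-2}(1+l)^{-2}\lesssim(1+m)^{-2}$, the contribution is

$$\lesssim K^{-2}\sum_{m\ge0:\ 2^m>a/(23\rho)}8^{-m}(1+m)^{-2}\lesssim\frac1{K\Phi(a/\rho)}\le\frac\rho{K\Phi(a)}.$$

Combining the four regions with Eqs. **S4** and **S8** gives

$$\Phi(a)^2\sigma(\psi)^2\le1-\rho^2/4-\tau^2/8+C_1(\rho^2+\tau^2)/K^2$$

for an absolute constant $C_1$. This is at most $1$ once $K^2\ge8C_1$.

**D. Tolls.** Put $\kappa=\lambda w$. If $\kappa=0$, then $j\le j_1$ and both claims are immediate. Assume $\kappa>0$.

*Proof of (ii).* The line $\ell(\cdot-\kappa)$ lies below $j_1$. For $x\ge\kappa$ this follows from Eq. **5** with $p=1$, and for $x<\kappa$ it follows from $\ell(0)\le0$. Its ramp at level $a$ dominates $\psi_{\ell,a}((x-C_0\kappa)_+)$, so induction proves (ii).

*Proof of (i).* Put $h=H(s)\le1/8$, $\eta=s\kappa/\sqrt h$, and $\varphi(x)=q_s((x-C_0\kappa)_+)$. We must show that $K^2\sigma_1(\varphi)^2\le W(h)$. Eq. **5** implies

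$$h\ge2sp(x-\kappa)-p^2j_1(x)^2\qquad(x\ge0,\ 0<p\le1).$$

Maximizing over $x$ gives

$$p^2H_1(s/p)\le h+2sp\kappa.\qquad[\mathrm S9]$$

Taking $p=\sqrt h/b$ instead gives

$$s(x-\kappa)\le b\sqrt h\quad\text{whenever }b\ge\max\{1,j_1(x)\}.\qquad[\mathrm S10]$$

By Eq. **S10**, $\varphi\le2\sqrt h\,4^{i+1}$ on $\{2^i<j_1\le2^{i+1}\}$. Using Eq. **S5**, which has constant $1$ at these levels,

$$\sigma_1(\varphi\,\mathbb 1\{j_1>32\})\le\sum_{i\ge5}\frac{2\sqrt h\,4^{i+1}}{K8^i}=\frac{\sqrt h}{2K}.$$

Let $\omega=\min\{1,C_0\eta/(\eta+32)\}$. If $j_1(x)\le32$, then Eq. **S10** gives $\omega x\le C_0\kappa$, so $\varphi(x)\le(1-\omega)q_s(x)$ by convexity of $q_s$. Hence $\varphi\le(1-\omega)q_s+\omega\varphi\mathbb 1\{j_1>32\}$ everywhere, and

$$\sigma_1(\varphi)\le(1-\omega)\sigma_1(q_s)+\omega\sqrt h/(2K).\qquad[\mathrm S11]$$

*Case 1: $\eta\ge1/128$.* Then $\omega=1$. The first term of Eq. **S11** is absent, and the claim follows.

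*Case 2: $\eta<1/128$ and $h\ge1/40$.* Put $t=1+2\eta/\sqrt h\le1+13\eta$. Eq. **S9** gives $H_1(s)\le th$, so $H_1(s/t)\le h$ by convexity. Since $q_s\le t^2q_{s/t}$, induction gives $\sigma_1(q_s)\le t^2\sqrt{W(h)}/K$. Here $\omega\ge128\eta$, so $t^2-1\le28\eta\le\omega/2$. Thus $(1-\omega)t^2+\omega/2\le1$, and Eq. **S11** proves the claim.

*Case 3: $\eta<1/128$ and $h<1/40$.* We trade some of the slope of the target for curvature. Choose $p\in(0,1)$ with $p^3/(1-p)=h^{3/2}/(2\eta)$, and put

$$\delta=1-p,\qquad g=h/p^2,\qquad\xi=2sp\kappa/h=\delta g.$$

We have $g\le1/10$. For $p\ge1/2$ this follows from $g\le4h$, and for $p<1/2$ it follows from $p^3>32h^{3/2}$. By Eq. **S9**, $H_1(s/p)\le g(1+\xi)\le1/8$.

We claim that $\varphi\le(1-2\xi)p\,q_{s/p}$. Write $z=sx/p$ and $y=C_0s\kappa/p=C_0\xi g/2$. For $z\le y$ we have $\varphi(x)=0$. For $z>y$ we have $\varphi(x)/p\le z-y+(1-\delta)z^2$, so it suffices that

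$$2\xi z\le y+(\delta-2\xi)z^2.$$

This holds because $2\xi\le\delta/2$ and $y+\delta z^2/2\ge\sqrt{2y\delta}\,z=\sqrt{C_0}\,\xi z$.

Finally, $g=h+g(1-p^2)\le h+2\xi$. Induction now gives

$$K^2\sigma_1(\varphi)^2\le(1-2\xi)^2h(1+\xi)(1+g+g\xi)\le(1-2\xi)^2(1+\xi)(1+3\xi)W(h)\le W(h).$$

This completes the proof of Proposition 1. ∎

**E. From means to power.** A large mean could be caused by a rare event, so one more step is needed. The next lemma is a version of Lemma 1 of ref. 13, with a direct proof that gives an easily evaluated test.

**Lemma 3.** *Suppose that $\mathbf E_0G=0$, $\mathbf E_0G^2\le\alpha$, and $\mathbf E_\theta G\ge1$ whenever $\operatorname{cost}(\theta)\le k$ and $\|\theta\|^2=r_0$. Let $G_m$ be the component of $G$ of total Hermite degree $m$. Independently of the data and of each other, draw $t$ uniformly from $[0,1]$ and $Z'\sim N(0,I)$. Reject if*

$$|G_m(tX+\sqrt{1-t^2}\,Z')|>1\quad\text{for some }1\le m\le11r_0.$$

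*This test has level $\alpha$. Its power is at least $0.9$ whenever $\operatorname{cost}(\theta)\le k$ and $\|\theta\|^2\ge6400r_0$.*

*Proof.* The argument of $G_m$ equals $t\theta+Z$, where $Z\sim N(0,I)$ is independent of $t$. The level is at most $\sum_m\mathbf E_0G_m^2\le\alpha$.

The function $f_m(\theta)=\mathbf E_\theta G_m$ is the homogeneous part of degree $m$ of the polynomial $G_m$. By Cauchy–Schwarz, $|f_m(\theta)|\le\|\theta\|^m/\sqrt{m!}$. Rescale the alternative $\theta$ to a vector $\theta_0$ of energy $r_0$. Since $\sum_{m\ge1}f_m(\theta_0)\ge1$, some $m$ has $f_m(\theta_0)\ge2^{-m}$. Then $m!\le(4r_0)^m$, so $m\le11r_0$. Moreover, $f_m(\theta)\ge40^m$.

Given $Z$, the polynomial $t\mapsto G_m(t\theta+Z)$ has leading coefficient $f_m(\theta)$. By Pólya's inequality (22), a real polynomial of degree $m$ with leading coefficient $A$ has absolute value at most $1$ on a set of length at most $4|A|^{-1/m}$. So the test accepts with probability at most $4/40$. ∎

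Let $a=4\alpha^{-1/2}$. For a subsolution, let $\hat F(b)=\sup\{x:j(x)\le b\}$ at the last step. By Proposition 1, $\sigma(\mathbb 1\{j>a\})\le1/\Phi(a)\le\sqrt\alpha$. By Eq. **S3**, Lemma 3 applies with

$$r_0=L\big(C_0\lambda k+\hat F(a)+1\big).\qquad[\mathrm S12]$$

The exact profiles form a subsolution by Lemma 1. For them, $F_\lambda(a)\le4F_\lambda(\alpha^{-1/2})$ by concavity. Also $R\ge1$ by Eq. **S2**. Optimizing over $\lambda$ proves $r^*\le CR$.

**F. Computation.** Put $\zeta=3^{-N}/a$. By Eq. **S2**, there is an integer $M=O(N(N+\log a))$ such that the inverse $F$ of every exact profile satisfies

$$F(b)+1\le M/2+\zeta b\qquad(b\ge0).$$

Run the recursion with the following modification. If a step produces the function $f$, interpolate $f$ at the multiples of $1/N$ in $[0,M]$, continue the last piece linearly, and shift the result to the right by $1/N$. The new function is convex and lies below $f$.

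We claim that, after this modification, a part built in $m$ steps satisfies

$$F(b)\le\hat F(b)\le F(b)+m/N+(3^m-1)\zeta b.\qquad[\mathrm S13]$$

The left side follows from monotonicity of the recursion. For the right side, errors of the form $\gamma+\beta b$ add under Eq. **4** and do not increase under Eq. **5**. To see this, replace each argument $x$ of an approximate profile $\hat j_i$ by $\min\{x,F_i(\hat j_i(x))\}$, which loses at most $\gamma_i+\beta_i\hat j_i(x)$.

If $f$ has error $\gamma+\beta b$ with $\gamma\le1$, then $M\le M/2+(\beta+\zeta)f(M)$. The modification increases the inverse by at most $1/N+bM/f(M)$. So it replaces $\gamma$ by $\gamma+1/N$ and $\beta$ by at most $3\beta+2\zeta$. Induction proves Eq. **S13**.

We have thus obtained a subsolution with $F_\lambda(a)\le\hat F(a)\le F_\lambda(a)+2$. Each grid value is given by a convex program of polynomial size. In Eq. **4**, its variables are the probabilities of pairs of knots and weights for the two unbounded pieces. Since $F_\lambda$ is nonincreasing in $\lambda$ and $R\le M$, it suffices to try $\lambda=2^i/k$ for $0\le i\le\lceil\log_2M\rceil$. The smallest resulting value of $\lambda k+\hat F(a)$ is within a universal factor of $R$.

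It remains to count the statistics used in Proposition 1. Lemma 3 needs their mean bounds only for $\|\theta\|^2\le r_0$, and $r_0=O(M)$. By Eq. **S2**, indicators $\mathbb 1\{j>b\}$ with $b>e^{r_0+\lambda k}$ may then be replaced by zero. The indicator levels in sections 2.C and 2.D may be taken to be powers of two. Each step therefore has a standard list of $O(M)$ targets from Eq. **S5**.

Each target in (i) or (ii) calls for standard targets and at most one further target in each immediate part. Hence there are $O(NM)$ targets per step. The weights in Eq. **S7** and the separating lines are found by convex programming.

Each statistic is a linear combination of polynomially many earlier statistics and of products of two statistics on disjoint coordinates. In such a product, the Hermite components combine by convolution. All $G_m$ with $m\le11r_0$ can therefore be evaluated with polynomially many operations. This completes the proof of Theorem 2. ∎

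### 3. Proof of Theorem 3

Constants may now depend on $c,\alpha,\epsilon$, and it suffices to treat large $k$.

**A. Moments of the tree.** The stem of $T_i$ has geometric length with mean $c^{i-1}$. For $l<i$, the number of trees of order $l$ attached to it has mean

$$m_{il}=(c-1)c^{i-l-1}+2\cdot\mathbb 1\{l=i-1\}.$$

This number is a geometric variable plus a constant, so its second moment is $O(m_{il}^2)$. For $z\ge2c$,

$$\sum_{l<i}m_{il}z^l\le\Big(\frac{c-1}{z-c}+\frac2z\Big)z^i.\qquad[\mathrm S14]$$

The bracket equals $1$ at $z=2c$ and is smaller for $z>2c$. Consequently, for $z>2c$, a nonnegative sequence with $y_i\le\sum_lm_{il}y_l+O(z^i)$ satisfies $y_i=O(z^i)$.

The expected numbers of leaves satisfy $n_1=1$, $n_2=c+1$, and $n_{i+1}=(2c+1)n_i-2cn_{i-1}$. Thus $n_i\asymp(2c)^i$. Since $m_{il}$ depends only on $i-l$, the tree $T_h$ contains on average $n_{h-i+1}$ stems of order $i$.

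Call the last node of a stem of order $2$ a *site*. Let $Z_h$ be the number of sites in $T_h$, and let $D_h$ be the sum of their depths. Then

$$\mathbf EZ_h\asymp(2c)^h,\qquad\mathbf EZ_h^2\lesssim(2c)^{2h},\qquad\mathbf ED_h\lesssim c^h(2c)^h.\qquad[\mathrm S15]$$

For the second bound, decompose along the stem and use Minkowski's inequality. This gives the recursion above with $z=4c^2$. For the third bound, the stem adds at most its length times $Z_h$, so Cauchy–Schwarz gives the recursion with $z=2c^2$.

**B. Lower bounds.** For $2\le i\le h$, put

$$p_i=(4c)^{(i-h)/3},\qquad S_h=\sum_{l=2}^h(c/2)^{(l-h)/3},\qquad\pi=\big((2c)^hS_h\big)^{-1/2}.$$

Then $\pi^2\sum_{i=2}^h(2c)^i/p_i^2=1$. Define a prior on $T_h$ as follows. Retain the main stem. Independently retain each stem of order $l\ge2$ that is attached to a retained stem of order $i$, with probability $p_l/p_i$. At the sites of retained stems, put $u=\pi/p_2\le1$.

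Given the tree, the mean energy is $\pi Z_h$. The mean cost, averaged also over the tree, is

$$\lesssim\sum_ip_i(2c)^{h-i}c^i=c^hS_h.$$

Let $a_i/p_i^2$ be the tree average of $\chi^2$ for the prior on a copy of $T_i$ whose stem is retained. Put $a_1=0$, and note that $a_2\le\pi^2$. The quantity $1+\chi^2$ multiplies over independent parts, and retention with probability $p$ multiplies $\chi^2$ by $p^2$. Summing over the stem length gives, for $i\ge3$,

$$1+\frac{a_i}{p_i^2}=\frac{(1+a_{i-1}/p_i^2)^2}{1-\sum_{l<i}(c-1)c^{i-l-1}a_l/p_i^2}\le\frac1{1-b_i/p_i^2},\qquad b_i=\sum_{l<i}m_{il}a_l,$$

provided that $b_i<p_i^2$. That is, $1/a_i\ge1/b_i-1/p_i^2$. Define the decreasing sequence

$$B_i=4c^2/\pi^2-\sum_{l=3}^i(2c)^l/p_l^2\ \ge\ 3/\pi^2.$$

We show by induction that $a_i\le(2c)^i/B_i$. This holds for $i=2$. If it holds below $i$, then Eq. **S14** gives $b_i\le(2c)^i/B_{i-1}<p_i^2$, and the preceding inequality gives the claim at $i$. In particular, $a_h\le1$.

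By Eq. **S15** and the Paley–Zygmund and Markov inequalities, with probability bounded away from zero the tree $T_h$ has all of the following properties:

- it has $\gtrsim(2c)^h$ sites of depth $O(c^h)$;
- the prior has $\chi=O(1)$;
- the prior has mean cost $O(c^hS_h)$.

Each node on the stem of $T_\infty$ independently carries such a tree with probability $\gtrsim c^{-h}$. So, with probability at least $1-\epsilon/2$, one is attached within distance $O(c^h)$ of the root. Use its prior, set the deeper sites to zero, and mix with the point mass at $0$ to obtain $\chi\le2$.

Choose $h$ with $c^hS_h\asymp k$ such that the mean cost and all depths are at most $k/2$. Lemma 2 gives

$$r^*(k,\alpha)\gtrsim\pi(2c)^h=\big((2c)^h/S_h\big)^{1/2}.$$

For $c<2$, $c=2$, and $c>2$, the sum $S_h$ has order $(2/c)^{h/3}$, $h$, and $1$, respectively. In each case the bound has order $\rho_c(k)$.

**C. Upper bounds.** For $c<2$, apply the $\chi^2$ test at level $\alpha4^{-k}$ to every pruning with $k$ splits. This gives $r^*\lesssim k$.

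For $c\ge2$, choose $h$ with $c^h\asymp k$ and $kc^{-h}\le\epsilon/4$. With probability at least $1-\epsilon/4$, the first $k$ stem nodes of $T_\infty$ carry only trees of order at most $h$. The expected total size of the trees of order at most $h$ on these nodes is

$$\lesssim k\sum_{i\le h}c^{-i}(2c)^i\lesssim k2^h.$$

For $c>2$, Markov's inequality and a single $\chi^2$ test give $r^*\lesssim\sqrt{k2^h}\asymp\rho_c(k)$.

Now let $c=2$. Use the surplus and the functional $\sigma$ of section 2.A, with $L$ and $C_0$ both replaced by $1$. Say that a random hierarchy has *type* $(P,Q)$ if

$$\mathbf E\,\sigma(x+bx^2)^2\le P+Qb^2\quad\text{for all }b\ge0.$$

Types obey three rules.

- A coordinate has type $(2,24)$, using $\mathrm{He}_2+b\,\mathrm{He}_4$.
- A join of independent hierarchies of types $(P_l,Q_l)$ has type $\big(\sum P_l,\ \sum Q_l+2(\sum P_l)^2\big)$. The cross terms are pairwise products of the statistics for $b=0$, and these products are orthogonal.
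- A toll with $\kappa=\lambda w>0$ changes $(P,Q)$ to $((1-\omega/2)P,\ 2Q)$, for any $\omega\in[0,1)$ with $Q\omega^3\le4\kappa^2P$.

The third rule follows from

$$(x-\kappa)_++b(x-\kappa)_+^2\le(1-\omega)x+\big(b+\omega^2/(4\kappa)\big)x^2,$$

which gives the bound $(1-\omega)^2P+Q\omega^4/(8\kappa^2)+2Qb^2$.

We build a hierarchy for $T_i$ that charges only part of the true cost. First join the two terminal copies of $T_{i-1}$. If the stem has at least $2^{i-2}$ nodes, impose the toll $2^{i-2}$ on this pair. This happens with probability at least $1/2$. Then join the result with the stem coordinates and the side trees. A signal in the terminal pair requires splitting the entire stem, and different stems are disjoint. So the cost of this hierarchy is at most the true cost.

For $1\le i\le h$, put

$$t_i=h+2000-i,\qquad P_i=4^i(t_i/t_1)^3,\qquad\omega_i=1000/t_i.$$

We claim that $T_i$ has type $(P_i,AP_i^2)$ for a large absolute constant $A$, provided that $\lambda=A'h^{-3/2}$ with $A'$ large. This is trivial for $T_1$, which has no coordinates.

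For the induction, the terminal pair has type $(2P_{i-1},(2A+8)P_{i-1}^2)$. The toll rule applies with $\omega_i$ if $(A+4)(t_{i-1}/t_1)^3\omega_i^3\le\lambda^2$, and this holds for large $A'$.

Apply the join rule given the stem, and then average over the stem. The stem coordinates contribute $2^i=2^{i-2}P_1$ to the first coefficient, and side trees of order $1$ contribute nothing. The first coefficient is therefore at most

$$\sum_{l=1}^{i-1}2^{l-1}P_{i-l}+2(1-\omega_i/4)P_{i-1}\le\Big(1+\frac{95}{t_i}-\frac{\omega_i}8\Big)P_i\le P_i.$$

Here we used $P_{i-l}/P_i\le4^{-l}(1+7l^3/t_i)$ and $\sum_{l\ge1}2^{-l-1}l^3=13$.

For the second coefficient, note that $P_{i-l}^2\le15^{-l}P_i^2$. The terms containing $A$ sum to at most $(4/15+1/13)AP_i^2\le AP_i^2/2$. The remaining terms are $O(P_i^2)$, uniformly in $A$, by Minkowski's inequality and the second moment bounds in section 3.A. A large $A$ closes the induction.

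Finally, join the first $k$ stem coordinates of $T_\infty$ with their attached trees of order at most $h$. For the linear target,

$$\mathbf E\,\sigma(x)^2\le2k+k\sum_{i\le h}2^{-i}P_i\lesssim k+k2^h/h^3\lesssim\lambda^2k^2.$$

By Markov's inequality and Eq. **S3**, with probability at least $1-\epsilon/2$ there is a statistic with null mean $0$, null standard deviation $O(\lambda k)$, and mean at least $\|\theta\|^2-\lambda k$ whenever $\operatorname{cost}(\theta)\le k$. After rescaling this statistic, Lemma 3 gives

$$r^*(k,\alpha)\lesssim\lambda k\asymp k/(\log k)^{3/2}.$$

This completes the proof of Theorem 3. ∎

## References

1. M. Behr, M. A. Ansari, A. Munk, C. Holmes, Testing for dependence on tree structures. *Proc. Natl. Acad. Sci. U.S.A.* **117**, 9787–9792 (2020).
2. M. A. Ansari, X. Didelot, Bayesian inference of the evolution of a phenotype distribution on a phylogenetic tree. *Genetics* **204**, 89–98 (2016).
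3. J. Zhang, G. A. Preising, M. Schumer, J. A. Palacios, CRP-Tree: A phylogenetic association test for binary traits. arXiv:2302.09402.
4. Y. I. Ingster, I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, 2003).
5. Y. Baraud, Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606 (2002).
6. O. Collier, L. Comminges, A. B. Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Stat.* **45**, 923–958 (2017).
7. S. Kotekal, C. Gao, Minimax signal detection in sparse additive models. arXiv:2304.09398.
8. E. Arias-Castro, E. J. Candès, H. Helgason, O. Zeitouni, Searching for a trail of evidence in a maze. *Ann. Stat.* **36**, 1726–1757 (2008).
9. L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi, On combinatorial testing problems. *Ann. Stat.* **38**, 3063–3092 (2010).
10. A. Soni, J. Haupt, On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. arXiv:1306.4391.
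11. S. Wang, The minimax rate of denoising flows on trees. arXiv:2609.14091.
12. P. Abdalla, G. Paouris, R. Vershynin, On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
13. Z. Zheng, Y. Wang, Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
14. Y. Kovchegov, I. Zaliapin, Random self-similar trees: A mathematical theory of Horton laws. *Probab. Surv.* **17**, 1–213 (2020).
15. A. Singh, R. D. Nowak, R. Calderbank, Detecting weak but hierarchically-structured patterns in networks. arXiv:1003.0205.
16. L. Breiman, J. H. Friedman, R. A. Olshen, C. J. Stone, *Classification and Regression Trees* (Wadsworth, 1984).
17. R. Lyons, Random walks, capacity and percolation on trees. *Ann. Probab.* **20**, 2043–2088 (1992).
18. R. Pemantle, Y. Peres, The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.* **38**, 184–206 (2010).
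19. V. G. Spokoiny, Adaptive hypothesis testing using wavelets. *Ann. Stat.* **24**, 2477–2498 (1996).
20. G. A. Burd, E. C. Waymire, R. D. Winn, A self-similar invariance of critical binary Galton–Watson trees. *Bernoulli* **6**, 1–21 (2000).
21. S. Janson, Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation. *Probab. Surv.* **9**, 103–252 (2012).
22. M. Aigner, G. M. Ziegler, "A theorem of Pólya on polynomials" in *Proofs from THE BOOK* (Springer, ed. 6, 2018).
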